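\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\def\a{\mathbf{a}}\def\b{\mathbf{b}}\def\g{\mathbf{g}}\def\h{\mathbf{h}}
\def\p{\mathbf{p}}\def\q{\mathbf{q}}\def\u{\mathbf{u}}\def\v{\mathbf{v}}
\def\w{\mathbf{w}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}

\title{Much ado about netting:\\ A short proof of localization via paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an unknown point lies in a ball of radius $R$ in $\R^n$, and that
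we learn only which member of each of $m$ random Gaussian pairs is nearer to it.
Massimino and Davenport proved that roughly $nR/\epsilon$ such comparisons
determine every point of the ball to accuracy $\epsilon$. We give a short,
self-contained proof of their theorem. A large cell of the induced tessellation
contains two distant points, each determined by at most $n$ hyperplanes, and by
Jensen's inequality the remaining hyperplanes are very likely to separate them.
The proof needs no covering net, spherical cap estimate, or VC theory, and it
removes a factor of $\sqrt n$ from the logarithm in the original bound.
\end{abstract}

\section{Introduction}

We study how accurately a point $\x\in\R^n$ can be located from the answers to
questions of the form ``is $\x$ nearer to $\p_i$ or to $\q_i$?'' A standard
example is preference learning, where $\p_i$ and $\q_i$ are known items and $\x$
is the item that a user would consider ideal. Each answer places $\x$ on one
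side of the hyperplane bisecting $\p_i$ and $\q_i$. These hyperplanes cut space
into cells, and every $\x$ can be located accurately precisely when all of the
cells are small in the region of interest.

\subsection{Main results}

The main theorem of Massimino and Davenport \cite[Theorem~1]{MD} concerns items
drawn independently from $\cN(\mathbf 0,(2R^2/n)\mathbf I)$. It states that, with
probability at least $1-\eta$, all cells have diameter at most $\epsilon$ within
the ball of radius $R$, once the number of comparisons satisfies
\begin{equation}\label{eq:MD}
  m\ \ge\ C\,\frac R\epsilon\,L,
  \qquad\text{where}\qquad
  L:=n\log\frac{R\sqrt n}{\epsilon}+\log\frac1\eta .
\end{equation}
Their proof covers the ball by small balls and bounds the probability that one
hyperplane separates two entire balls of the cover. This involves an intersection
of three spherical caps, imported upper and lower bounds for cap measures,
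several tuned parameters, and separate arguments for $n\le5$ and $n\ge6$.

We instead take a union bound over points defined by the hyperplanes themselves.
A large cell contains two such points that are far apart, namely its point
nearest the origin and a point farthest from that one. Nothing is approximated,
so we only have to separate two \emph{points}, and for this a second and a fourth
moment suffice. The resulting Theorem~\ref{thm:main} has $4$ in place of
$\sqrt n$ in the logarithm. Corollary~\ref{cor:MD} recovers the form
\eqref{eq:MD}. It excludes only a degenerate range, $n\le4$ with $L$ near zero or
negative, in which the statement of \cite{MD} is not literally true
(Appendix~\ref{sec:corner}).

\subsection{Related work}

The closest work is \cite{MD}. We take from it the model and the observation,
rederived in Section~\ref{sec:model}, that a normalized comparison has a Gaussian
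threshold independent of its direction. Its covering argument descends from
one-bit compressive sensing \cite{JLBB}; see also \cite{Jacques}. For related
models, covering arguments with no $\sqrt n$ in the logarithm appear in
\cite{BL,OR,CY}, so a rate of this form is to be expected. Those arguments must
also control the passage from a net to arbitrary points. For example, the general
result \cite[Theorems~2 and~3]{CY} uses a small-ball bound and a local Gaussian
width in addition to a two-point separation estimate.

Another route is to feed a two-point estimate such as our Lemma~\ref{lem:sep}
into the $\epsilon$-net theorem of Haussler and Welzl \cite{HW}; VC methods are
applied to one-bit sensing in \cite{BL,AV}. This is quick to state, but written
out it requires a bound on the growth function and a double-sampling argument.
We need neither.

The principle we use is classical: an object defined by a few samples is
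independent of the other samples, so one can take a union bound over its possible
defining sets. Clarkson \cite{Clarkson} applied it to hyperplane arrangements,
and it underlies the sample compression bounds of Littlestone and Warmuth (see
\cite{FW}). That a minimum-norm solution is determined by few constraints is
familiar from support vector machines, and Lemma~\ref{lem:sep} is a variant of
the fourth-moment method. Our contribution is the choice of the two points and
the short separation estimate, which together reduce the theorem to this
principle.

\section{The random comparison model}\label{sec:model}

Let $\p_1,\q_1,\dots,\p_m,\q_m$ be independent with law
$\cN(\mathbf 0,(2R^2/n)\mathbf I)$. We observe
$\cA(\x)=(\cA_1(\x),\dots,\cA_m(\x))$, where
\[
  \cA_i(\x):=\sign\bigl(\norm{\x-\q_i}^2-\norm{\x-\p_i}^2\bigr).
\]
Any convention for $\sign(0)$ may be used. Let $H_i$ be the hyperplane bisecting
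$\p_i$ and $\q_i$, and let $\B^n_R$ be the closed ball of radius $R$ about the
origin. We say that a hyperplane \emph{separates} two points if they lie strictly
on opposite sides of it.

Rescaling by $1/R$ changes no comparison, so in the calculations we take $R=1$.
Consider a single pair $(\p,\q)$ with bisector $H$. The jointly Gaussian vectors
\[
  \g:=\tfrac{\sqrt n}{2}(\p-\q)\sim\cN(\mathbf 0,\mathbf I),
  \qquad
  \b:=\tfrac12(\p+\q)\sim\cN(\mathbf 0,\mathbf I/n)
\]
are uncorrelated, hence independent. Write $\g=\rho\a$ with
$\rho=\norm{\g}/\sqrt n$. Then $\norm{\a}=\sqrt n$, and $\a$ is independent of
$\rho$ by rotation invariance. Since $H$ passes through $\b$ with normal $\a$,
setting $\tau:=\a^T\b$ gives
\begin{equation}\label{eq:model}
  H=\{\x:\a^T\x=\tau\},\qquad \tau\sim\cN(0,1)\ \text{conditionally on }\a .
\end{equation}
For fixed $\u\in\R^n$ we have $\E(\g^T\u)^k=\E\rho^k\cdot\E(\a^T\u)^k$. As
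$\E\rho^2=1$ and therefore $\E\rho^4\ge1$, it follows that
\begin{equation}\label{eq:moments}
  \E(\a^T\u)^2=\norm{\u}^2,\qquad \E(\a^T\u)^4\le3\norm{\u}^4 .
\end{equation}

\section{A uniform localization guarantee}

We now state our result for the model of Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $n\ge1$,
$0<\epsilon\le2R$, and $0<\eta<1$. If
\begin{equation}\label{eq:m}
  m\ \ge\ C_0\,\frac R\epsilon
  \left(n\log\frac{4R}{\epsilon}+\log\frac1\eta\right),
\end{equation}
then, with probability at least $1-\eta$, every pair $\x,\y\in\B^n_R$ with
$\cA(\x)=\cA(\y)$ satisfies $\norm{\x-\y}\le\epsilon$.
\end{theorem}

The proof combines two lemmas. The first bounds the chance that one comparison
tells two given points apart. Only one of the two points has to lie in the ball.

\begin{lemma}\label{lem:sep}
Let $R=1$ and $0<r\le1$. Fix $\w,\z\in\R^n$ with $\norm{\w}\le1$ and
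$\norm{\z-\w}\ge r$. Then $H$ separates $\w$ and $\z$ with probability at least
$e^{-10}r$.
\end{lemma}

\begin{proof}
Put $X=\a^T(\z-\w)/\norm{\z-\w}$ and $Y=\a^T\w$. Separation occurs whenever
$\tau$ lies strictly between $Y$ and $Y+rX$. This interval has length $r|X|$, and
each of its points $t$ satisfies $t^2/2\le X^2+Y^2$. By \eqref{eq:model} and the
inequality $|X|\le e^{X^2}$, the probability of separation is at least
\[
  \frac{r}{\sqrt{2\pi}}\,\E\bigl[|X|\,e^{-X^2-Y^2}\bigr]
  \ \ge\ \frac{r}{\sqrt{2\pi}}\,\E\bigl[X^2e^{-2X^2-Y^2}\bigr].
\]
Since $\E X^2=1$, weighting by $X^2$ defines a probability measure. Jensen's
inequality for this measure gives
\[
  \E\bigl[X^2e^{-2X^2-Y^2}\bigr]
  \ \ge\ \exp\bigl(-2\,\E X^4-\E[X^2Y^2]\bigr)\ \ge\ e^{-9},
\]
because $\E X^4\le3$ and $\E[X^2Y^2]\le\frac12\E[X^4+Y^4]\le3$ by
\eqref{eq:moments}. Finally, $\sqrt{2\pi}<e$.
\end{proof}

The second lemma is deterministic and supplies the two points. Given hyperplanes
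$H_1,\dots,H_N$ in $\R^n$, let $\cI$ be the family of subsets of $\{1,\dots,N\}$
with at most $n$ elements. For $I\in\cI$, define
\[
  \v_I:=\text{the point of }\bigcap_{i\in I}H_i\text{ nearest the origin}.
\]
The intersection of no hyperplanes is $\R^n$, and we set $\v_I=\mathbf 0$ if the
hyperplanes have no common point.

\begin{lemma}\label{lem:points}
Let $K$ be a nonempty bounded intersection of closed half-spaces with boundaries
$H_1,\dots,H_N$. Let $\w$ be the point of $K$ nearest the origin, and let $\z$ be
a point of $K$ farthest from $\w$. Then $\w=\v_I$ and $\z=\v_J$ for some
$I,J\in\cI$.
\end{lemma}

\begin{proof}
For $\u\in K$, let $F(\u)$ be the intersection of all the $H_i$ containing $\u$.
At most $n$ of them suffice to define $F(\u)$: intersect them one at a time and
keep those that lower the dimension. The constraints whose boundaries miss $\u$
are strict at $\u$, so $K$ contains a neighborhood of $\u$ in $F(\u)$.

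Thus $\w$ minimizes the norm on $F(\w)$ locally, and hence globally by convexity.
Also $F(\z)=\{\z\}$, since otherwise $K$ would contain points $\z\pm\h$ with
$\h\ne\mathbf 0$, one of which is farther from $\w$ than $\z$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $R=1$ and put $\lambda=e^{-10}\epsilon/2$. To the random hyperplanes
$H_1,\dots,H_m$ append the $2n$ fixed hyperplanes bounding the cube $[-1,1]^n$,
so that $N=m+2n$. Call a pair $(I,J)\in\cI^2$ \emph{bad} if
\[
  \norm{\v_I}\le1,\qquad \norm{\v_J-\v_I}\ge\epsilon/2,\qquad
  \text{and none of }H_1,\dots,H_m\text{ separates }\v_I\text{ and }\v_J .
\]

Suppose that $\x,\y\in\B^n_1$ satisfy $\cA(\x)=\cA(\y)$ and
$\norm{\x-\y}>\epsilon$. For each $i\le m$, choose a closed half-space bounded by
$H_i$ that contains both points. Let $K$ be the intersection of these half-spaces
with the cube, and take $\w=\v_I$ and $\z=\v_J$ from Lemma~\ref{lem:points}. Then
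$\norm{\w}\le\norm{\x}\le1$ and
$\epsilon<\norm{\x-\w}+\norm{\y-\w}\le2\norm{\z-\w}$. No $H_i$ separates two
points of $K$, so $(I,J)$ is bad. It therefore suffices to bound the probability
that a bad pair exists.

Fix $(I,J)\in\cI^2$ and condition on the hyperplanes indexed by $I\cup J$. This
fixes $\v_I$ and $\v_J$, and leaves at least $m-2n$ independent copies of $H$. If
the first two requirements for a bad pair hold, then by Lemma~\ref{lem:sep} each
copy separates $\v_I$ and $\v_J$ with probability at least $\lambda$. Hence
$(I,J)$ is bad with probability at most $e^{-\lambda(m-2n)}$.

To count the pairs, we use the standard estimate
\[
  |\cI|\,(\lambda/4)^n\ \le\ \sum_{I\subseteq\{1,\dots,N\}}(\lambda/4)^{|I|}
  \ =\ (1+\lambda/4)^N\ \le\ e^{\lambda(m+2n)/4}.
\]
Since $\lambda\le e^{-10}$, a bad pair exists with probability at most
\begin{equation}\label{eq:tail}
  |\cI|^2e^{-\lambda(m-2n)}
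  \ \le\ (4/\lambda)^{2n}e^{3\lambda n}e^{-\lambda m/2}
  \ \le\ (5/\lambda)^{2n}e^{-\lambda m/2}.
\end{equation}
This is at most $\eta$ when
$m\ge(2/\lambda)\bigl(2n\log(5/\lambda)+\log(1/\eta)\bigr)$. Because
$5/\lambda\le2^{16}(4/\epsilon)\le(4/\epsilon)^{17}$, that condition follows from
\eqref{eq:m} with $C_0=136e^{10}$.
\end{proof}

We next put the result in the form stated in \cite{MD}.

\begin{corollary}[{\cite[Theorem~1]{MD}}]\label{cor:MD}
Let $\epsilon,\eta>0$, and suppose that \eqref{eq:MD} holds with $C=7C_0$. If
$n\le4$, suppose also that $L\ge1/2$. Then the conclusion of
Theorem~\ref{thm:main} holds.
\end{corollary}

\begin{proof}
The claim is trivial unless $\epsilon<2R$ and $\eta<1$. For $n\ge5$ we then have
$L>5\log(\sqrt5/2)>1/2$, so $L\ge1/2$ in every dimension. Consequently
\[
  n\log\frac{4R}{\epsilon}+\log\frac1\eta
  \ =\ L+\frac n2\log\frac{16}{n}\ \le\ L+\frac8e\ \le\ 7L,
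\]
and \eqref{eq:MD} implies \eqref{eq:m}.
\end{proof}

\section{Discussion}

The two points in the proof have different jobs. The farthest point $\z$ detects
the size of the cell. It is a vertex of $K$, and vertices may lie well outside
the ball, where separation is less likely. The nearest point $\w$ keeps one end
of the segment inside the ball, where Lemma~\ref{lem:sep} applies. This is why
the ball can be replaced by a cube with no loss depending on the dimension. We
have favored brevity over numerical constants, and ours is larger than the one
obtained in the proof in \cite{MD}.

The Gaussian law enters only through Lemma~\ref{lem:sep}. The bound
\eqref{eq:tail} holds, for any $0<\lambda\le1/7$, whenever the hyperplanes are
independent and each separates any fixed $\w\in\B^n_1$ from any fixed $\z$ at
distance at least $\epsilon/2$ with probability at least $\lambda$. Neither
general position nor a density is required. In particular, the argument applies
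to pairs drawn from a finite catalog of items, a setting raised in \cite{MD},
provided that the catalog has this separation property.

\appendix
\section{The degenerate range in Corollary~\ref{cor:MD}}\label{sec:corner}

For $n\le4$, some positive lower bound on $L$ is necessary. Take $m=1$, and let
$\epsilon\uparrow R\sqrt n$ and $\eta\uparrow1$. Then $L\downarrow0$, so
\eqref{eq:MD} eventually holds whatever the value of $C$. Yet the conclusion
fails almost surely. If $2\le n\le4$, the endpoints of a diameter of $\B^n_R$
parallel to $H_1$ receive the same answer and are at distance $2R>\epsilon$. If
$n=1$, the origin receives the same answer as one of $\pm R$, at distance
$R>\epsilon$. Conversely, any fixed bound $L\ge L_0>0$ suffices, since the proof
of Corollary~\ref{cor:MD} then works with $C=(1+3/L_0)C_0$.

This defect comes only from the final simplification of constants in \cite{MD}.
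The condition reached by the proof there is
\[
  m\ \ge\ 44\sqrt\pi\,e^{5/2}\,\frac R\epsilon
  \left(2n\log\frac{3R(4+\sqrt{8n})}{\epsilon}+\log\frac1\eta\right).
\]
Up to the value of the absolute constant, this implies \eqref{eq:m} for all
$n\ge1$, $0<\epsilon\le2R$, and $0<\eta<1$. Theorem~\ref{thm:main} therefore
covers that form of the result with no exceptions.

\end{document}
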